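# Critical Points of Risk-Based Linear Regression: One Order Statistic Is Easy, Two Are Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse linear regression under the truncated conditional value at risk (CVaR) minimizes a sum of consecutive order statistics of the losses plus an $\ell_1$ penalty. The value at risk (VaR) is the case of a single order statistic. Both models are nonconvex, and majorization–minimization algorithms for them aim at a critical point of a difference of two Ky Fan norms. We determine the worst-case complexity of computing such a point for the absolute value loss, a positive penalty parameter, and rational data encoded in binary. For the VaR model, an exact critical point can be computed in polynomial time in any dimension. For a sum of two consecutive order statistics, or of any larger fixed number, the problem is complete for the class CLS = PPAD ∩ PLS. It remains CLS-hard to approximate the fitted values of some critical point to within one tenth of its largest absolute residual.

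**Keywords:** value at risk • truncated CVaR • Ky Fan norm • difference-of-convex programming • computational complexity

## 1. Introduction

Risk-sensitive regression sorts the losses and fits the model to a chosen range of ranks. Let $A\in\mathbb Q^{n\times d}$ and $b\in\mathbb Q^n$ be the data, let $r(x):=Ax-b$, and let $\|r\|_{(j)}$ denote the sum of the $j$ largest absolute entries of $r$. For the absolute value loss, the truncated CVaR model of Wu et al. (2023) is

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad \|r(x)\|_{(k_1)}-\|r(x)\|_{(k_2)}+\lambda\|x\|_1, \tag{1}$$

where $0\le k_2<k_1\le n$ and $\lambda>0$ is rational. We call $k_1-k_2$ the *width* of the model. Width one gives the VaR model, also known as least quantile regression. The choice $k_2=0$ gives the convex CVaR model, and $k_1=n$ gives least trimmed absolute deviations.

Wu et al. (2023) treat all nonconvex cases with one majorization–minimization algorithm. Their Theorem 4 shows that its cluster points are critical points of (1), but gives no bound on the work needed to reach one. We ask whether any algorithm can compute a critical point in polynomial time, and whether the answer depends on the width. Since averaging several order statistics moves the model toward the CVaR, one might expect the VaR to be the hardest case. It turns out to be the only fixed width that is tractable, unless every problem in CLS is.

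Much of the earlier complexity theory concerns other tasks. Global minimization of the VaR is studied by Pang and Leyffer (2004), and least median regression is NP-hard (Bernholt 2005). Tian and So (2025) prove that testing stationarity of a given point is hard for piecewise affine functions. Neither kind of result says how hard it is to find some critical point. Iterative methods are given by Bertsimas and Mazumder (2014) for least quantile regression and by Hu et al. (2022) for general ranges of ranks, without polynomial bounds for exact solutions.

The closest hardness results are the CLS-completeness of Karush–Kuhn–Tucker (KKT) points for quadratic programs (Fearnley et al. 2025) and for bilinear programs (Anagnostides et al. 2026). Problem (1) can be written as a special bilinear program at every width, including width one, so these results do not tell the widths apart.

Our first result is a polynomial-time algorithm for width one (Theorem 1). It adds observations greedily and solves at most $n(n+1)/2$ convex subproblems. Its exchange step is adapted from Matoušek (1995), who used it to connect the bases of a linear program that violate different numbers of constraints.

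Our main result is that the problem is CLS-complete at every fixed width of at least two (Theorem 2). Local minimizers, directional stationary points and Clarke stationary points are all critical, so finding any of them is CLS-hard as well. The difficulty is that criticality is a weak condition. Ties among the residuals enlarge both subdifferentials, and a reduction must exclude every unintended critical point, including those far from any descent path. We do so with two families of intervals that slide in opposite directions along exponentially long words.

These are worst-case statements. The hard instances have repeated rows and entries that are exponentially large, although of polynomial bit length. They do not conflict with the good performance that Wu et al. (2023) observe on real data.

Section 2 collects background, and Section 3 treats the VaR. Section 4 gives the combinatorial part of the reduction, and Section 5 turns it into a regression problem. The proofs for Sections 3, 4 and 5 are in Appendices A, B and C.

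## 2. Preliminaries

We write $[n]:=\{1,\dots,n\}$. The absolute entries of $r\in\mathbb R^n$ in nonincreasing order are $|r|_{[1]}\ge\dots\ge|r|_{[n]}$, and $|r|_{[n+1]}:=0$. The positive and negative parts of a vector $z$ are $z_+$ and $z_-$.

Let $f_1(x):=\|r(x)\|_{(k_1)}+\lambda\|x\|_1$ and $f_2(x):=\|r(x)\|_{(k_2)}$. As in Wu et al. (2023), a point $x$ is *critical* if $\partial f_1(x)\cap\partial f_2(x)\ne\emptyset$. Equivalently, there are subgradients $u$ of $\|\cdot\|_{(k_1)}$ and $a$ of $\|\cdot\|_{(k_2)}$ at $r(x)$ such that, with $w:=u-a$,

$$x\in\operatorname*{argmin}_{y\in\mathbb R^d}\ \{\langle w,r(y)\rangle+\lambda\|y\|_1\}. \tag{2}$$

We call $w$ a *multiplier* of $x$.

The subgradients of $\|\cdot\|_{(j)}$ at $r$ are the maximizers of $\langle u,r\rangle$ subject to $\|u\|_\infty\le1$ and $\|u\|_1\le j$. Each satisfies $\langle u,r\rangle=\|r\|_{(j)}$ and $u_ir_i\ge0$ for all $i$. Moreover, $u_i=\operatorname{sign}(r_i)$ whenever $|r_i|>|r|_{[j+1]}$. Applying these facts to $u$ and $a$ gives the following lemma.

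**Lemma 1.** *Let $k_1\ge k_2+2$, and let $x$ be a critical point with multiplier $w$. Put $r:=r(x)$, $t_1:=|r|_{[k_2+1]}$ and $t_2:=|r|_{[k_2+2]}$. Then*

*(a) $\langle w,r\rangle\ge t_1+t_2$, and $|w_i|\le2$ and $w_ir_i\le|r_i|$ for all $i$;*

*(b) $w_i=0$ if $|r_i|>t_1$;*

*(c) $w_i\ge0$ if $r_i>t_2$.*

The class CLS of Daskalakis and Papadimitriou (2011) equals PPAD ∩ PLS (Fearnley et al. 2023). Under cryptographic assumptions, it contains problems with no polynomial-time algorithm (Hubáček and Yogev 2020). We use two published facts about it.

First, computing an exact KKT point of a rational quadratic program over a nonempty polytope is in CLS (Fearnley et al. 2025).

Second, the following problem is CLS-complete (Göös et al. 2024).

**End of Potential Line.** Boolean circuits compute the predecessor and successor, if any, of each node in a directed graph on $\{0,1\}^\nu$ with in- and out-degrees at most one. Another circuit computes a nonnegative integer potential $V$ that increases strictly along arcs. A *line* is a maximal path with at least one arc, and the node $0^\nu$ starts a line. Find an endpoint of a line other than $0^\nu$.

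The original formulation of Fearnley et al. (2020) reduces to this one by deleting the arcs on which the two circuits disagree or the potential fails to increase.

## 3. An Algorithm for the VaR-Based Problem

Let $k_2=k$ and $k_1=k+1$. For $S\subseteq[n]$, consider the convex problem

$$\underset{x\in\mathbb R^d,\ t\ge0}{\text{minimize}}\ \{\,t+\lambda\|x\|_1 \;\mid\; |r_i(x)|\le t\ \text{ for all } i\in S\,\}. \tag{3}$$

This is the CVaR model for the largest residual of the subsample $S$. To break ties, order the pairs $(x,t)$ lexicographically by $(t+\lambda\|x\|_1,\,t,\,x_1,\dots,x_d)$. Let $p(S)$ be the least feasible pair.

**Algorithm 1** (Greedy Insertion for the VaR Model)

Initialization: Set $S=\emptyset$. Repeat the following steps until $|S|=n-k$, and then return the $x$-component of $p(S)$.

- Step 1. Compute $p(S\cup\{j\})$ for every $j\notin S$.
- Step 2. Add to $S$ an index $j$ for which this pair is least.

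**Theorem 1.** *If $k_1=k_2+1$, then Algorithm 1 runs in polynomial time and returns a critical point $x$ of (1). If in addition $k_2=0$ or $|r(x)|_{[k_2]}>|r(x)|_{[k_2+1]}$, then $x$ is a local minimizer.*

The algorithm is not a descent method, since the optimal value of (3) can only grow with $S$. It works because the greedy choice keeps every omitted residual at least as large as every retained one in absolute value.

## 4. Encoding Lines by Sliding Intervals

Fix an instance of End of Potential Line and put $k:=5\nu+6$. This will be the number $k_2$ of discarded observations.

### 4.1. Words and Intervals

The *letters* are the elements of $E:=\{0,\dots,2k-1\}\times\{0,1,*\}$. The first component of a letter is its *phase*. Each letter will become one observation.

The *block* of a node $s=(s_0,\dots,s_{\nu-1})\ne0^\nu$ is the sequence of letters $(j,s_{j\bmod\nu})$ for $j=0,\dots,2k-1$. The block of $0^\nu$ is the sequence of letters $(j,*)$. The *word* of a line is the concatenation of the blocks of its nodes, and the *main word* is the one that starts with $0^\nu$. Each starred letter occurs exactly once in the whole collection of words.

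An *interval* $I$ is a set of consecutive positions in one word, and $C(I)$ is its set of letters. Any $2k$ consecutive positions carry distinct letters.

**Lemma 2.** *Suppose that a nonempty family of intervals, each of length $k-3$ or $k-1$, carries at most $k$ letters in total. Then these intervals lie in one word and have a common position. Their union is an interval with distinct letters.*

Give the position of phase $j$ in the block of $s$ the *rank* $2k(2^\nu V(s)+\bar s)+j$, where $\bar s$ is the integer with binary digits $s$. Ranks are distinct and increase along each word. They are smaller than an easily computed integer $R$ of polynomial bit length. Let $\rho(I)$ be the rank of the first position of $I$.

### 4.2. States

Let $P_j$ be the interval formed by the first $j$ positions of the main word, with $P_0=\emptyset$. There are three kinds of *states*:

- the *prefixes* $P_0,\dots,P_{k-2}$;
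- the *long* states, which are all intervals of length $k-1$;
- the *short* states, which are all intervals of length $k-3$ except $P_{k-3}$.

Table 1 gives each state a cost $\gamma$ and, when the indicated shift stays inside the word, a successor.

**Table 1.** The States in Order of Decreasing Cost

| State | Successor | $\gamma/10$ |
|---|---|---|
| $P_j$, $j\in\{0,1\}$ | $P_{j+1}$ | $2R+k+1-j$ |
| short $I$ | $I$ shifted left by one | $R+k+\rho(I)$ |
| $P_j$, $2\le j\le k-2$ | $P_{j+1}$ | $R+k-j$ |
| long $I$ | $I$ shifted right by one | $R-\rho(I)$ |

The costs are distinct positive multiples of $10$, and a successor is always a cheaper state. A state without a successor is *terminal*. It is either a long state at the right end of a word or a short state at the left end of a word other than the main one. Its letters therefore spell out a solution of the instance.

The successor of a nonterminal state $I$ has exactly one position outside $I$. Let $f(I)$ be the letter at that position, and let $g(I)\in\mathbb R^E$ be the corresponding unit vector. For a terminal state, put $g(I):=0$.

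The *height vector* $h(I)\in\mathbb R^E$ vanishes outside $C(I)$. It equals $2$ on $C(I)$, except that it equals $1$ at both ends of a long or short state and at the right end of a prefix.

The next lemma is the purpose of this design. It will provide a descent direction when a mixture of states uses up exactly the $k$ discarded observations.

**Lemma 3.** *Let $I$ be a nonterminal state, and let $\mathcal J$ be a set of states cheaper than $I$. Suppose that $T:=C(I)\cup\bigcup_{J\in\mathcal J}C(J)$ has exactly $k$ letters and that $f(I)\notin T$. Then there is a state $I'$ cheaper than $I$, with $C(I')\subseteq T$, such that for each $e\in C(I')\setminus C(I)$ some $e'\in T\setminus C(I)$ satisfies*

$$h_e(J)\ge2h_{e'}(J)\quad\text{for all }J\in\mathcal J. \tag{4}$$

### 4.3. A Polyhedral Relaxation

We identify a state $I$ with the point $(h(I),g(I),\gamma(I))$. There may be exponentially many states, so we replace their convex hull by a relaxation. It is built by the lift-and-project method of Balas et al. (1993).

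**Lemma 4.** *One can compute in polynomial time an integer $\Delta\ge1$ and a polytope $Q\subseteq[0,2]^E\times[0,1]^E\times[0,\gamma(P_0)]$, given as an affine image of a bounded system of linear inequalities, with the following properties.*

*(a) $Q$ contains every state.*

*(b) If an extreme point $(h,g,\gamma)$ of $Q$ is not a state, then $h$ has at least $k+2$ positive entries.*

*(c) At every extreme point, the positive entries of $h$ are at least $1/\Delta$.*

## 5. Hardness of the Truncated CVaR-Based Problem

### 5.1. Imposing a Polytope Through the Data

Problem (1) has no constraints. We enforce equations by repeating observations too often for all copies to be discarded, and we enforce nonnegativity through the $\ell_1$ penalty. At a critical point these constraints may still be violated, but only by an amount proportional to $t_2$.

**Lemma 5.** *Let $Z=\{z\in\mathbb R^d\mid z\ge0,\ Bz=\beta\}$ be a nonempty rational polytope whose equations include $\sum_jz_j=1$. Let $G\in\mathbb Q^{E\times d}$, $c\in\mathbb Q^d$ and a rational $\lambda>0$ be given. One can compute in polynomial time data $(A,b)$, whose rows include one for each $e\in E$, with the following property.*

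*Let $k_2=k$ and $k+2\le k_1\le n$, and let $x$ be a critical point of (1), with $w,r,t_1,t_2$ as in Lemma 1. Then $|r_i|\le t_2$ for all $i\notin E$. Moreover, some minimizer $z'$ of $\langle c,z\rangle+\langle w_E,Gz\rangle$ over $Z$ satisfies, with $\ell:=Gz'$,*

$$\|r_E-\ell\|_\infty\le t_2/8,\qquad \langle w_E,\ell\rangle\ge t_1+t_2/2. \tag{5}$$

*This remains true if zero rows are appended to $(A,b)$.*

### 5.2. The Reduction

Define

$$N:=2|E|+2,\qquad\Lambda:=\gamma(P_0)+2,\qquad K:=200N^2\Delta^2\Lambda.$$

For $q=(h,g,\gamma)\in Q$, put $\ell(q):=Kh+g$. Thus a state has large residuals on its own letters and a unit residual on the letter that it is about to acquire.

After adding slack variables and rescaling, $Q$ is an affine image of a polytope $Z$ of the form in Lemma 5. Since $\sum_jz_j=1$ on $Z$, the functions $\ell$ and $\gamma$ can be written as $Gz$ and $\langle c,z\rangle$. Let $(A,b)$ be the data that Lemma 5 produces.

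**Proposition 1.** *Let $k_2=k$ and $k+2\le k_1\le n$. For every critical point $x$ of this instance there is a terminal state $I$ such that*

$$r_e(x)\ge0.9K\ \ (e\in C(I)),\qquad |r_e(x)|\le0.1K\ \ (e\in E\setminus C(I)),\qquad\|r(x)\|_\infty\le3K.$$

The proof shows that every critical point is close to a single state $I$. If $I$ is not terminal, the move to its successor can be blocked only by the residual of $f(I)$. That residual can account for one order statistic but not for two, which forces a gap between $t_1$ and $t_2$. The gap fixes the number of large residuals exactly, and Lemma 3 then yields a contradiction. At width one no gap is forced, in agreement with Theorem 1.

**Theorem 2.** *Computing a critical point of (1) is in CLS. For every fixed integer $m\ge2$ and every fixed rational $\lambda>0$, it is CLS-complete on the instances with $k_1-k_2=m$. It is also CLS-complete on the instances with $k_1=n$. In each of these cases, it is CLS-hard even to find a point $\hat x$ such that*

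$$\|A\hat x-Ax\|_\infty\le\tfrac1{10}\|Ax-b\|_\infty\quad\text{for some critical point }x.$$

## Appendix A. Proof of Theorem 1

The pair $p(S)$ exists because (3) has compact level sets. It is found by $d+2$ linear programs, each over the optimal face of the previous one. Hence it has polynomial bit length and is computed in polynomial time. Step 1 computes at most $n(n+1)/2$ such pairs in total.

Write $\prec$ for the order on pairs. Its first criterion is convex and the others are linear. Therefore $p\prec q$ implies $(1-\theta)q+\theta p\prec q$ for $0<\theta\le1$.

We claim that, throughout the algorithm, $(x,t)=p(S)$ satisfies

$$|r_i(x)|\ge t\quad\text{for all }i\notin S. \tag{6}$$

This holds initially, since $p(\emptyset)=(0,0)$. Suppose that it holds for $S$, let $j$ be the index added, and let $q=(x',t')=p(S\cup\{j\})$. Assume that $|r_i(x')|<t'$ for some $i\notin S\cup\{j\}$.

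By (6), $q\ne p(S)$, so $p(S)\prec q$. For small $\theta>0$, the pair $(1-\theta)q+\theta p(S)$ is feasible for $S\cup\{i\}$ and precedes $q$. Hence $p(S\cup\{i\})\prec q$, contrary to the choice of $j$. This proves the claim.

At termination $S$ is nonempty and $t=\max_{i\in S}|r_i(x)|$. By (6), the complement of $S$ indexes $k$ largest absolute residuals. Put $a_i:=\operatorname{sign}r_i(x)$ for $i\notin S$ and $a_i:=0$ for $i\in S$. Then $A^\top a\in\partial f_2(x)$. For every $y$,

$$f_1(y)-\langle a,r(y)\rangle\ \ge\ \max_{i\in S}|r_i(y)|+\lambda\|y\|_1,$$

with equality at $y=x$. The right side is minimized at $x$, so the left side is as well. Thus $A^\top a\in\partial f_1(x)$, and $x$ is critical.

Under the additional assumption, the objective of (1) coincides with the right side near $x$. Hence $x$ is a local minimizer. ∎

## Appendix B. Proofs for Section 4

**Proof of Lemma 2.** Take two intervals $I,I'$ of the family. They share at least $k-6=5\nu$ letters, and $|C(I')\setminus C(I)|\le3$.

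Their sets of phases are arcs of length less than $k$ on a cycle of length $2k$, so the common phases form a single arc. Delete from this arc the at most three phases at which the letters differ, and cut it at the block boundary. At most five pieces remain, so one of them has at least $\nu$ phases.

On that piece, each interval lies in a single block and the two show the same letters. Since $\nu$ consecutive letters of a block determine its node, $I$ and $I'$ share a position.

Pairwise intersecting intervals have a common position. Their union is then an interval of length less than $2k$, so its letters are distinct. ∎

**Proof of Lemma 3.** The set $\mathcal J$ is nonempty because $|C(I)|<k$. We distinguish three cases.

*Case 1: $I$ is long.* Every $J\in\mathcal J$ is long. By Lemma 2, it overlaps $I$. Being cheaper, it starts later than $I$, so it contains the position just after $I$. This contradicts $f(I)\notin T$.

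*Case 2: $I=P_j$.* A cheaper prefix would contain $f(I)$, so $\mathcal J$ consists of long and short states. Short states can occur only if $j\le1$. Thus every $J\in\mathcal J$ has length greater than $j$.

Starred letters occur only once. Hence if $J$ shared a letter with $P_j$, it would contain position $j+1$ of the main word, which carries $f(I)$. It follows that $C(J)\cap C(I)=\emptyset$. For $j\ge2$ this gives $|T|\ge j+k-1>k$, so $j\le1$.

By Lemma 2, the union of $\mathcal J$ is an interval $[\alpha,\omega]$ of length $k-j\ge k-1$. Let $I'$ be an interval of length $k-3$ in $[\alpha+1,\omega-1]$. It is a short state, so it is cheaper than $I$.

Let $e$ be the letter at a position $p$ of $I'$. Since $k\ge11$, we have $p\le\alpha+k-5$ or $p\ge\omega-k+5$. In the first case, let $e'$ be the letter at $\alpha$. Any $J\in\mathcal J$ that carries $e'$ starts at $\alpha$ and ends after $p$. Hence $h_{e'}(J)=1$ and $h_e(J)=2$, which proves (4). The second case is symmetric.

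*Case 3: $I=[\alpha,\alpha+k-4]$ is short.* Here $f(I)$ is the letter at $\alpha-1$. By Lemma 2, each long or short $J\in\mathcal J$ overlaps $I$. It avoids $\alpha-1$, so it starts at $\alpha$ or later. Since cheaper short states in this word start before $\alpha$, the set $\mathcal J$ contains no short state.

A prefix $P_j\in\mathcal J$ has $j\ge2$. It either lies in a different word from $I$ or ends before $\alpha-1$. Its letters are starred, so it shares none with $I$ or with a long member of $\mathcal J$. As $2+(k-1)>k$, the set $\mathcal J$ cannot contain both a prefix and a long state.

If $\mathcal J$ consists of prefixes, then $|T|=k$ shows that the longest is $P_3$. Take $I':=P_2$, and let $e'$ be the third letter of the main word. The heights of $P_3$ are $(2,2,1)$, so (4) holds.

If $\mathcal J$ consists of long states, then their union with $I$ is $[\alpha,\alpha+k-1]$. Take the long state $I':=[\alpha,\alpha+k-2]$, and let $e'$ be the letter at $\alpha+k-1$. The only member of $\mathcal J$ that carries $e'$ is $[\alpha+1,\alpha+k-1]$. Both positions of $I'\setminus I$ are interior to it, so (4) holds. ∎

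**Proof of Lemma 4.** The state $P_0$ and the $O(k)$ states with a starred letter lie in the first two blocks of the main word. We list them explicitly.

Every other state has one of $4k$ *shapes*, given by its length $l\in\{k-3,k-1\}$ and its first phase. For a fixed shape, the second components of its letters form a string $\xi\in\{0,1\}^l$. The vector $h$ is affine in $\xi$: the two unstarred letters at the $i$th phase have heights $\kappa_i\xi_i$ and $\kappa_i(1-\xi_i)$, where $\kappa_i\in\{1,2\}$ depends only on the shape.

The string $\xi$ contains $\nu$ consecutive bits from one block. From these we can read a node, compute its neighbors, and check the remaining bits. Hence a polynomial-size circuit of NAND gates decides whether $\xi$ describes a state and, if so, outputs $g$ and the binary digits of $\gamma$.

Introduce a variable in $[0,1]$ for every wire. For a gate with inputs $y_1,y_2$ and output $y$, impose

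$$y\ge1-y_1,\qquad y\ge1-y_2,\qquad y\le2-y_1-y_2.$$

Require also that the circuit accepts and that $\gamma\le\gamma(P_0)$. Call the resulting polytope $W$. If $\xi$ is integral, the gate inequalities force every wire to take its correct value.

For each set $D$ of four inputs, let $W_D$ be the convex hull of the 16 faces of $W$ on which $\xi_D$ is fixed to a binary value. Put $W':=\bigcap_DW_D$. This polytope contains all accepting computations.

Suppose that a point of $W'$ has at most four fractional inputs, and choose $D$ to contain them. The point is a convex combination of points of $W$ with integral $\xi_D$. These points inherit its other inputs, which are $0$ or $1$, so they are accepting computations. Consequently, an extreme point of $W'$ is either an accepting computation or has at least five fractional inputs. In the latter case, $h$ has at least $l+5\ge k+2$ positive entries.

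Let $Q$ be the convex hull of the listed states and the images of the $4k$ polytopes $W'$ under $(h,g,\gamma)$. Each extreme point of $Q$ is a listed state or the image of an extreme point of some $W'$. This proves (a) and (b).

The convex hull of a union of polytopes has a bounded extended formulation of size polynomial in their total size (Balas 1998). There are $O(k^4)$ sets $D$ for each shape, so $Q$ has a formulation of polynomial size. Its extreme points are images of vertices of that formulation, and Cramer's rule gives (c). ∎

## Appendix C. Proofs for Section 5

**Proof of Lemma 5.** Adding a constant to all entries of $c$ does not change the minimizers over $Z$, so assume that $c\ge0$. Let $\Gamma\ge1$ be an integer that bounds the entries of $c$ and the $\ell_1$ norms of the columns of $G$.

We use a standard rounding fact. One can compute an integer $H$ of polynomial bit length such that, whenever $z\in\mathbb R^d$ and $\|z_-\|_1+\|Bz-\beta\|_\infty\le\eta<1/H$, there is $z'\in Z$ with

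$$z'_j=0\ \text{ if }z_j\le0,\qquad\|z'-z\|_1\le H\eta. \tag{7}$$

Indeed, minimize $\|By-\beta\|_\infty$ over the vectors $y\ge0$ supported where $z$ is positive. The optimal value has polynomial bit length and is at most $\|Bz_+-\beta\|_\infty$, so it is zero for a suitable $H$. The distance estimate is then the error bound of Hoffman (1952), whose constant is bounded through subdeterminants (Schrijver 1986, chapter 10).

Let $n_0$ be $k+2$ times the number of rows of $B$, and put $M:=8(2n_0+1)\Gamma H$. In the variables $z$, let the residual vector $r(z)$ consist of $Gz$ and of $k+2$ copies of $4M(Bz-\beta)$. Let the penalty be $\sum_j(M+c_j)|z_j|$. The substitution $x_j=(M+c_j)z_j/\lambda$ turns this into an instance of (1).

Let $z$ be a critical point. Every residual outside $E$ is zero or occurs at least $k+2$ times, so its absolute value is at most $t_2$. Thus $\|Bz-\beta\|_\infty\le t_2/(4M)$. By (2), $z$ minimizes

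$$\Psi(y):=\langle w,r(y)\rangle+\sum_j(M+c_j)|y_j|.$$

For $y\in Z$, we have $\Psi(y)=M+\langle c,y\rangle+\langle w_E,Gy\rangle\le M+3\Gamma$.

Put $\sigma:=\langle w,r\rangle\ge t_1+t_2$, $\zeta:=\|z_-\|_1$ and $\eta:=\zeta+t_2/(4M)$. Since $\|z\|_1=\sum_jz_j+2\zeta\ge1-t_2/(4M)+2\zeta$,

$$\Psi(z)-M\ \ge\ \sigma-t_2/4+2M\zeta+\langle c,|z|\rangle. \tag{8}$$

The right side is at least $2M\eta$, so $\eta\le3\Gamma/(2M)<1/H$. Choose $z'$ as in (7), and put $\ell:=Gz'$.

The function $\Psi-\Psi(0)$ is a sum of positively homogeneous functions of single coordinates. As it is minimized at $z$, each summand is nonnegative and vanishes at $z_j$. Hence $\Psi(z')=\Psi(z)$. In particular, $z'$ minimizes $\langle c,y\rangle+\langle w_E,Gy\rangle$ over $Z$. Moreover, (7) and (8) give

$$\langle w_E,\ell\rangle\ \ge\ \sigma-t_2/4+2M\zeta-\Gamma H\eta. \tag{9}$$

On the other hand, $\|w\|_\infty\le2$ gives

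$$\langle w_E,\ell\rangle\le\langle w_E,Gz\rangle+2\Gamma H\eta\le\sigma+2n_0t_2+2\Gamma H\eta.$$

Together, these inequalities yield $2M\eta\le(2n_0+1)t_2+3\Gamma H\eta$. Since $M\ge3\Gamma H$, we obtain $M\eta\le(2n_0+1)t_2$, that is, $\Gamma H\eta\le t_2/8$. The two inequalities in (5) now follow from (7) and (9). ∎

**Proof of Proposition 1.** Let $w,r,t_1,t_2$ be as in Lemma 1. Below, inner products with $w$ are taken over $E$. For $q\in Q$, define

$$\Phi(q):=\gamma(q)+\langle w,\ell(q)\rangle.$$

By Lemma 5, some minimizer of $\Phi$ over $Q$ has an image $\ell$ that satisfies (5). By Carathéodory's theorem, this minimizer is a convex combination $\sum_q\pi_qq$ of at most $N$ extreme points, with all $\pi_q>0$. Each of these points attains the minimum value $\Phi^*$.

Since $\Phi^*\le\Phi(P_0)\le\Lambda$ and $\gamma\ge0$, each of them has $\langle w,\ell(q)\rangle\le\Lambda$. By (5), $t_2\le t_1\le\Lambda$. Put

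$$\delta:=2N\Delta\Lambda/K=1/(100N\Delta),$$

and write $C(q)$ for the support of $h(q)$.

We use the following observation for $t=t_1$ and for $t=t_2$:

$$\text{if }\pi_q>2\Delta t/K,\text{ then }r_e>t\text{ for all }e\in C(q),\text{ and }q\text{ is a state.} \tag{10}$$

Indeed, Lemma 4(c) gives $\ell_e>2t$, and (5) gives $r_e>t$. At most $k+1$ residuals exceed $t_2$, so $q$ is a state by Lemma 4(b).

*Step 1: one state carries almost all the weight.* Some $\pi_q$ exceeds $2\Delta t_1/K$, since otherwise the weights would sum to at most $\delta$. For any such $q$, observation (10) and Lemma 1(b) show that $q$ is a state and that $w$ vanishes on $C(q)$. Hence $|\Phi^*-\gamma(q)|\le2$.

Costs of distinct states differ by at least $10$, so there is exactly one such state. Call it $I$. Then

$$w=0\text{ on }C(I),\qquad|\Phi^*-\gamma(I)|\le2,\qquad\sum_{q\ne I}\pi_q\le\delta t_1/\Lambda\le\delta. \tag{11}$$

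It follows that $\ell_e\ge(1-\delta)K$ on $C(I)$, that $0\le\ell_e\le1+2\delta K$ elsewhere, and that $\|\ell\|_\infty\le2K+1$. With Lemma 5 and $t_2\le K/200$, these give the stated bounds on $r$.

It remains to show that $I$ is terminal. Suppose that it is not, and put $f:=f(I)$.

*Step 2: there is a gap between $t_1$ and $t_2$.* The letters of the successor of $I$ lie in $C(I)\cup\{f\}$. If $w_f\le0$, the value of $\Phi$ at the successor would be at most $\gamma(I)-10+2<\Phi^*$. Hence $w_f>0$, and $|r_f|\le t_1$ by Lemma 1(b).

By (5) and (11),

$$t_1+t_2/2\ \le\ \sum_q\pi_q\langle w,\ell(q)\rangle\ \le\ \pi_Iw_f+\delta t_1. \tag{12}$$

By (5) and Lemma 1(a),

$$\pi_Iw_f\ \le\ w_f\ell_f\ \le\ w_fr_f+t_2/4\ \le\ |r_f|+t_2/4.$$

Combining these with $|r_f|\le t_1$, we obtain

$$t_2\le4\delta t_1,\qquad|r_f|\ge(1-\delta)t_1. \tag{13}$$

Also, $1-\delta\le\pi_I\le\ell_f\le9t_1/8$. Hence $t_1>0$, and (12) gives $w_f\ge(1-\delta)t_1\ge1/2$.

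Thus $t_1>t_2$, and the set $U:=\{i\mid|r_i|>t_2\}$ has exactly $k+1$ elements. It is contained in $E$ by Lemma 5, and it contains $f$ by (13). Since $r_e\ge-t_2/8$ on $E$, we have $r_e\ge t_1$ on $U$. By Lemma 1(c), $w\ge0$ on $U$.

*Step 3: the hypotheses of Lemma 3 hold.* Let $\mathcal J$ be the set of points $q\ne I$ in the decomposition with $\pi_q>2\Delta t_2/K$. By (10), each $J\in\mathcal J$ is a state with $C(J)\subseteq U$. Therefore

$$\gamma(I)+2\ \ge\ \Phi(J)\ \ge\ \gamma(J)+\tfrac12Kh_f(J)-2.$$

It follows that $J$ is cheaper than $I$. Since $K/2>\Lambda+2$, it also follows that $f\notin C(J)$.

Put $y:=K\sum_{J\in\mathcal J}\pi_Jh(J)$. For $e\in E\setminus(C(I)\cup\{f\})$, the difference $r_e-y_e$ has three parts:

- the $g$-components of the points $q\ne I$, which contribute at most $\delta t_1$;
- the $h$-components of the points outside $\mathcal J\cup\{I\}$, which contribute at most $4N\Delta t_2$;
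- the error in (5), which is at most $t_2/8$.

By (13),

$$|r_e-y_e|\ \le\ 21N\Delta\,\delta t_1\ \le\ t_1/4. \tag{14}$$

In particular, $y_e\ge3t_1/4>0$ for every $e\in U\setminus(C(I)\cup\{f\})$. Hence

$$T:=C(I)\cup\bigcup_{J\in\mathcal J}C(J)=U\setminus\{f\}.$$

This set has exactly $k$ letters and does not contain $f$.

*Step 4: a contradiction.* Let $I'$ be the state given by Lemma 3, and let $e\in C(I')\setminus C(I)$. With $e'$ as in (4), we have $y_e\ge2y_{e'}\ge3t_1/2$. By (14), $r_e\ge5t_1/4>t_1$, so $w_e=0$.

Thus $w$ vanishes on all of $C(I')$, and

$$\Phi(I')\le\gamma(I')+2\le\gamma(I)-8<\Phi^*.$$

This is impossible, because $I'\in Q$. ∎

**Proof of Theorem 2.** *Hardness.* The data of Section 5.2 are computed in polynomial time. Set $k_2=k$. Take $k_1=n$, or take $k_1=k+m$ after appending zero rows if necessary.

If $\hat x$ satisfies the approximation condition, Proposition 1 gives $\|r(\hat x)-r(x)\|_\infty\le0.3K$. Hence $\{e\in E\mid r_e(\hat x)>K/2\}$ is the set of letters of a terminal state. These letters reveal a solution of End of Potential Line.

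*Membership.* Let $\mathcal A:=\{a\mid\|a\|_\infty\le1,\ \|a\|_1\le k_2\}$ and $X:=\{x\mid\|x\|_\infty\le2\|b\|_1/\lambda\}$. Consider minimizing $f_1(x)-\langle a,r(x)\rangle$ over $X\times\mathcal A$. Use the identity

$$\|r\|_{(k_1)}=\min_{\theta\ge0}\Big\{k_1\theta+\sum_i(|r_i|-\theta)_+\Big\}$$

and bounded auxiliary variables for the absolute values. This gives a bilinear program over a product of two polytopes of polynomial size. Finding a KKT point of it is in CLS, as recalled in Section 2.

At a KKT point, each block of variables is optimal given the other. Hence $A^\top a\in\partial f_2(x)$, and $x$ minimizes $y\mapsto f_1(y)-\langle a,r(y)\rangle$ over $X$. This function is at least $\lambda\|y\|_1$ everywhere and at most $2\|b\|_1$ at the origin. Therefore $x$ minimizes it over $\mathbb R^d$, and $A^\top a\in\partial f_1(x)$. So $x$ is a critical point. ∎
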